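# A short proof of exponential stability for nonlinear tracking MPC with periodic target signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Köhler, Müller and Allgöwer for nonlinear model predictive control (MPC) with artificial periodic references. The hypotheses are theirs: terminal ingredients with a local quadratic cost bound, and a bounded convex set of periodic outputs that determine the reference in a Lipschitz manner. The scheme is then recursively feasible for every target signal, and for a periodic target it exponentially stabilizes the optimal reachable trajectory. After the usual shift argument, the proof consists of one two-sided inequality with a parameter. One value of the parameter gives both bounds on the Lyapunov function, and a second gives its contraction. The constants are explicit and uniform on sublevel sets of the optimal cost. They are uniform on the whole feasible set if the terminal cost is bounded on the terminal sets. A scalar example shows that the guaranteed decay rate is best possible up to a factor of 32.

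## 1 Introduction

Stability of MPC is usually proved by shifting the optimal input sequence, which lowers the optimal cost by at least the first stage cost [1]. In tracking MPC with an artificial reference, the reference is itself a decision variable, and its distance to the target signal is penalized. The target then enters only the cost, so changing it cannot destroy feasibility.

*Motivation:* For such schemes, the shift only shows that the state approaches the *artificial* reference. One must also show that this reference does not stall before it reaches the *optimal* one. This step takes up most of the existing proofs, and our aim is to simplify it.

*Related work:* Artificial references were developed for linear setpoint tracking in [2], for linear periodic tracking in [3], and for nonlinear setpoint tracking in [4]. A survey is given in [5].

The result considered here is [6, Thm. 8], which treats nonlinear systems and periodic targets. Its proof distinguishes whether the tracking error is large or small compared with the offset of the artificial reference. In the second case it constructs a feasible solution at the next time step, with a reference moved slightly towards the optimal one.

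Later work argues within a single time step and bounds the offset of the artificial reference by the tracking error. This idea is due to Soloperto, Köhler and Allgöwer [7], and it is reused in [8], [9] and [10, Prop. 4]. The shortest complete proof known to us is [8, Lemma 2 and Thm. 1], which covers setpoints and allows non-quadratic costs. It obtains the bound by contradiction, with two coupled constants taken small enough that the moved reference is both feasible and cheaper. The upper and lower Lyapunov bounds are then derived separately, the former from [1, Prop. 2.16].

*Contribution:* We prove [6, Thm. 8] under its original hypotheses, recalled in Assumptions 1 and 2. Two changes shorten the argument.

1. We compare the optimal cost with *every* periodic reference, whether or not it is feasible from the current state. The moved reference then needs no feasibility check and may be moved all the way to the optimum.
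2. We express both the length of the move and the cost saved in terms of the optimal cost itself. The triangle inequality then gives all three Lyapunov inequalities at once.

The tools themselves are known. Moving the reference along a segment is common to the works above, and a similar comparison is used for proximal gradient methods [11]. Working within one time step follows [7], [8]. Extending a local quadratic bound to a sublevel set is a standard device in MPC without terminal constraints, see [12] and [9, Sec. III]. Our contribution is their combination into inequality (10), together with the resulting explicit rate and its tightness.

*Outline:* Section 2 introduces the system and the terminal ingredients. Section 3 states the scheme and proves the theorem. Section 4 gives two examples on the sharpness of the result, and Section 5 concludes.

*Notation:* For a positive definite matrix $Q$, let $\|x\|_Q^2=x^\top Qx$. For a sequence $y=(y_0,\dots,y_{T-1})$, let $\|y\|_S^2=\sum_j\|y_j\|_S^2$. The shift of a sequence $r$ is $(\sigma r)_k=r_{k+1}$.

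## 2 Tracking of reachable references

The system is $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. It is subject to $(x_t,u_t)\in\mathcal Z$, where $\mathcal Z$ is compact. Fix a set $\mathcal Z_r\subseteq\operatorname{int}(\mathcal Z)$. A reference $r=(r_k)_{k\ge0}$ with $r_k=(x^r_k,u^r_k)$ is *reachable* if $r_k\in\mathcal Z_r$ and $x^r_{k+1}=f(x^r_k,u^r_k)$ for all $k$.

Let $N$ be the prediction horizon, $V_f\ge0$ the terminal cost and $\mathcal X_f(\cdot)$ the terminal set. For a state $x$ and inputs $u=(u_0,\dots,u_{N-1})$, the prediction is $\bar x_0=x$, $\bar x_{k+1}=f(\bar x_k,u_k)$. Its tracking cost is

$$
J_N(x,u,r)=\sum_{k=0}^{N-1}\ell(\bar x_k,u_k,r_k)+V_f(\bar x_N,r_N),
$$

where $\ell(\bar x_k,u_k,r_k)=\|\bar x_k-x^r_k\|_Q^2+\|u_k-u^r_k\|_R^2$ with $Q,R$ positive definite. The admissible inputs form the set

$$
\mathcal U(x,r)=\{u:\ (\bar x_k,u_k)\in\mathcal Z\text{ for }0\le k<N,\ \ \bar x_N\in\mathcal X_f(r_N)\}.
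$$

**Assumption 1** ([6, Ass. 2]).

(a) There is a terminal controller $k_f$ with the following property. Let $z,z^+\in\mathcal Z_r$, where the state component of $z^+$ is $f(z)$, and let $x\in\mathcal X_f(z)$. Then $v=k_f(x,z)$ and $x^+=f(x,v)$ satisfy

$$
(x,v)\in\mathcal Z,\qquad x^+\in\mathcal X_f(z^+),\qquad V_f(x^+,z^+)+\ell(x,v,z)\le V_f(x,z). \tag{1}
$$

(b) There are constants $c_u,\epsilon>0$ such that, for every reachable $r$ and every $x$ with $\|x-x^r_0\|_Q\le\epsilon$, some $u\in\mathcal U(x,r)$ satisfies

$$
J_N(x,u,r)\le c_u\|x-x^r_0\|_Q^2. \tag{2}
$$

Since $c_u$ may be enlarged, we take $c_u\ge1$.

## 3 Tracking MPC for dynamic target signals

We recall the scheme of [6] in Section 3.1 and analyse it in Section 3.2.

### 3.1 MPC with an artificial periodic reference

Let $\mathcal P$ be the set of $T$-periodic reachable references. Given an output map $h$ with values in $\mathbb R^p$, write $y^r=(h(r_0),\dots,h(r_{T-1}))$. At time $t$ the controller receives a target $y^e_{\cdot|t}\in\mathbb R^{p\times T}$. With $S$ positive definite, the *optimal reachable reference* $r^{T*}_{\cdot|t}$ solves

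$$
V_T(y^e_{\cdot|t})=\min_{r\in\mathcal P}\|y^r-y^e_{\cdot|t}\|_S^2. \tag{3}
$$

Its output is denoted by $y^{T*}_{\cdot|t}$ and its initial state by $x^{T*}_t$. The controller solves

$$
W_T(x_t,y^e_{\cdot|t})=\min_{r\in\mathcal P,\ u\in\mathcal U(x_t,r)}J_N(x_t,u,r)+\|y^r-y^e_{\cdot|t}\|_S^2. \tag{4}
$$

As in [6], minima of feasible problems are assumed to be attained. Let $(u^*_{\cdot|t},r^*_{\cdot|t})$ be any minimizer of (4). The closed loop is $x_{t+1}=f(x_t,u^*_{0|t})$. If $N=0$, the input $u^*_{0|t}$ is understood as $k_f(x_t,r^*_{0|t})$.

### 3.2 Theoretical analysis

**Assumption 2** ([6, Ass. 6]). The set $\mathcal Y=\{y^r:r\in\mathcal P\}$ is convex. There is a locally Lipschitz map $g$ on $\mathbb R^{p\times T}$ with $g(y^r)=(r_0,\dots,r_{T-1})$ for all $r\in\mathcal P$.

The cost in (3) is strictly convex in $y^r$, so its minimizer is unique. If $h$ is bounded on $\mathcal Z_r$, then $\mathcal Y$ has compact closure, on which $g$ is Lipschitz. Hence there is $L\ge1$ with

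$$
\|x^r_0-x^{\tilde r}_0\|_Q\le L\|y^r-y^{\tilde r}\|_S\qquad\text{for all }r,\tilde r\in\mathcal P. \tag{5}
$$

The target is *$T$-periodic* if $y^e_{k|t}=y^e_{t+k}$ for a $T$-periodic sequence $y^e$. In this case the shift $\sigma$, which is a bijection of $\mathcal P$, satisfies

$$
\|y^{\sigma r}-y^e_{\cdot|t+1}\|_S=\|y^r-y^e_{\cdot|t}\|_S. \tag{6}
$$

Thus $V_T$ does not depend on $t$, and $x^{T*}_t$ is a $T$-periodic trajectory of the system. We set

$$
W_t=W_T(x_t,y^e_{\cdot|t})-V_T,\qquad e_t=x_t-x^{T*}_t .
$$

The following is [6, Thm. 8] with explicit constants.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $h$ is bounded on $\mathcal Z_r$, and that (4) is feasible at $t=0$. Then (4) is feasible at all times, for arbitrary target signals.*

*If the target is $T$-periodic, then $x^{T*}$ is uniformly exponentially stable. More precisely, for any $c\ge\max\{c_u,W_0/\epsilon^2\}$ and all $t\ge\tau\ge0$,*

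$$
\|e_t\|_Q\le(1+L)\sqrt c\;\rho^{\,t-\tau}\|e_\tau\|_Q,\qquad \rho=\sqrt{1-\frac1{(4cL)^2}} . \tag{7}
$$

*All initial states with $\|e_0\|_Q\le\epsilon$ are feasible and admit $c=c_u$. If $V_f$ is bounded on $\{(x,z):z\in\mathcal Z_r,\ x\in\mathcal X_f(z)\}$, then one value of $c$ serves for all feasible initial states.*

**Proof.** Fix a time $t$ at which (4) is feasible. Write $(u^*,r^*)$ for the minimizer and $\bar x$ for its prediction, and let $d_t=\|x_t-x^{r^*}_0\|_Q$.

**Part I: Recursive feasibility.** Append $u^*_N=k_f(\bar x_N,r^*_N)$ and let $u^+=(u^*_1,\dots,u^*_N)$. By (1), we have $u^+\in\mathcal U(x_{t+1},\sigma r^*)$ and

$$
J_N(x_{t+1},u^+,\sigma r^*)\le J_N(x_t,u^*,r^*)-\ell(x_t,u^*_0,r^*_0).
$$

So (4) is feasible at $t+1$, whatever the target. From now on the target is periodic. Using (6), $\ell(x_t,u^*_0,r^*_0)\ge d_t^2$ and $J_N\ge0$, we obtain

$$
0\le W_{t+1}\le W_t-d_t^2. \tag{8}
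$$

**Part II: Comparison along a segment.** Let $G(r)=\|y^r-y^e_{\cdot|t}\|_S^2-V_T$. Then $G\ge0$ on $\mathcal P$, and $G(r^*)\le W_t$. Every $r\in\mathcal P$ satisfies

$$
W_t\le c\,\|x_t-x^r_0\|_Q^2+G(r). \tag{9}
$$

Indeed, if $\|x_t-x^r_0\|_Q\le\epsilon$, this follows from (2) and optimality in (4). Otherwise it follows from $W_t\le W_0\le c\epsilon^2$.

For $\lambda\in[0,1]$, convexity of $\mathcal Y$ gives a reference $r^\lambda\in\mathcal P$ with output $(1-\lambda)y^{r^*}+\lambda y^{T*}_{\cdot|t}$. Let $x^\lambda$ be its initial state, and let $s=\|y^{r^*}-y^{T*}_{\cdot|t}\|_S$. Expanding the square gives

$$
0\le G(r^\lambda)=(1-\lambda)\big(G(r^*)-\lambda s^2\big)\le(1-\lambda)W_t .
$$

Dividing the first inequality by $1-\lambda$ and letting $\lambda\uparrow1$ shows that $s^2\le G(r^*)\le W_t$. Therefore, for all $\lambda\in[0,1]$,

$$
\boxed{\ \sqrt{\lambda W_t/c}\ \le\ \|x_t-x^\lambda\|_Q\ \le\ d_t+\lambda L\sqrt{W_t}\ } \tag{10}
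$$

The left inequality is (9) for $r=r^\lambda$. The right one is the triangle inequality, since $\|x^{r^*}_0-x^\lambda\|_Q\le\lambda Ls$ by (5).

**Part III: Exponential stability.** Take $\lambda=1$ in (10). Since $x^1=x^{T*}_t$, and $d_t\le\sqrt{W_t}$ by (8),

$$
\sqrt{W_t/c}\le\|e_t\|_Q\le(1+L)\sqrt{W_t}.
$$

Next take $\lambda=1/(4cL^2)$. This gives $d_t\ge\sqrt{W_t}/(4cL)$, so $W_{t+1}\le\rho^2W_t$ by (8). Hence

$$
\|e_t\|_Q\le(1+L)\rho^{\,t-\tau}\sqrt{W_\tau}\le(1+L)\sqrt c\,\rho^{\,t-\tau}\|e_\tau\|_Q,
$$

which is (7).

The last two claims only require a bound on $W_0$. If $\|e_0\|_Q\le\epsilon$, Assumption 1(b) with $r=r^{T*}_{\cdot|0}$ gives feasibility and $W_0\le c_u\epsilon^2$. If $V_f$ is bounded on the terminal sets, then every term of the cost in (4) is bounded independently of $x_0$, because $\mathcal Z$ and $\mathcal Y$ are bounded. $\square$

The proof compares $\sqrt\lambda$ with $\lambda$. The offset cost of $r^\lambda$ lies at least $\lambda W_t$ below the optimal cost, so optimality keeps $x^\lambda$ at least $\sqrt{\lambda W_t/c}$ away from the state. Yet $x^\lambda$ lies within $\lambda L\sqrt{W_t}$ of the artificial reference. For small $\lambda$ the square root dominates, and the tracking error $d_t$ must make up the difference.

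**Remark 4.** The table compares the proof with the two earlier ones. The listed steps of [8] are also present when its costs are quadratic. The only case split left here is the one that verifies (9), and it also does the work of [1, Prop. 2.16].

| | [6, Thm. 8] | [8, Lemma 2, Thm. 1] | Theorem 3 |
|---|---|---|---|
| References | periodic | constant | periodic |
| Decay | two cases | contradiction | (10) at $\lambda=1/(4cL^2)$ |
| Feasibility of the moved reference | via the diameter of the reference set | via the diameter of the reference set | not needed |
| Auxiliary constants to tune | two, coupled | two, coupled | one, explicit |
| Upper bound on $W_t$ | [1, Prop. 2.16] | [1, Prop. 2.16] | (10) at $\lambda=1$ |
| Lower bound on $W_t$ | separate estimate | separate estimate | (10) at $\lambda=1$ |

**Remark 5.** Exponential stability and exponential convergence from every feasible state need no bound on $V_f$. The bound is used only to choose the same constants on the entire feasible set. It is implicit in the compactness argument that [6] uses for this purpose, and it holds for both terminal designs given there: $V_f=0$ in [6, Prop. 4], and $V_f\le\alpha$ on the terminal set in [6, Lemma 5]. Section 4.2 shows that it cannot simply be dropped from the last sentence of Theorem 3.

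**Remark 6.** For a periodic target, $W_t\le c_u\epsilon^2$ holds after finitely many steps. Theorem 3 can be restarted at that time with $c=c_u$. The guaranteed asymptotic rate therefore depends on neither the initial state nor the target.

## 4 Examples

Both examples are scalar and can be solved exactly. In both we take $T=1$, $h(x,u)=x$, $y^e=0$, $Q=1$ and any horizon $N$.

### 4.1 Tightness of the rate: integrator

*System model:* Fix $c>1$ and $L\ge1$. Let $f(x,u)=x+u$, $\mathcal Z=[-2,2]^2$, $\mathcal Z_r=[-1,1]\times\{0\}$, $R=c(c-1)$ and $S=1/L^2$. Reachable references are constant, and Assumption 2 and (5) hold with this $L$.

*Terminal ingredients:* With $\xi=x-x^r$, choose $V_f=c\xi^2$, $k_f=-\xi/c$ and $\mathcal X_f=\{x:|\xi|\le1\}$. The identity

$$
\xi^2+Ru^2+c(\xi+u)^2=c\xi^2+(\xi+cu)^2
$$

shows that $J_N\ge c\xi^2$, with equality under $k_f$. It also shows that Assumption 1 holds with $c_u=c$ and $\epsilon=1$.

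*Closed loop:* Let $|x_t|\le1$. The function $c(x_t-x^r)^2+(x^r)^2/L^2$ is minimal at $x_t-x^r=x_t/(1+cL^2)$. This reference, together with $k_f$, satisfies all constraints and hence solves (4). Thus

$$
x_{t+1}=\rho_*x_t,\qquad 1-\rho_*=\frac1{c(1+cL^2)}\le\frac1{c^2L^2}.
$$

Theorem 3 guarantees $1-\rho\ge1/(32c^2L^2)$. No bound in terms of $c$ and $L$ alone can therefore improve the decay rate $1-\rho$ by more than a factor of 32.

### 4.2 Uniformity of the constants: unbounded terminal cost

*System model:* Let $f(x,u)=x^2$, $\mathcal Z=[-1,1]^2$, $\mathcal Z_r=\{(0,0)\}$ and $R=S=1$. Assumption 2 holds because $\mathcal P$ has one element.

*Terminal ingredients:* Choose $k_f=0$, $\mathcal X_f=(-1,1)$ and $V_f(x)=\sum_{k\ge1}x^{2^k}$ on $\mathcal X_f$. Then $V_f(x^2)+x^2=V_f(x)$, and $V_f(x)\le2x^2$ for $|x|\le1/2$. So Assumption 1 holds.

*Closed loop:* Every $x_0\in(-1,1)$ is feasible, and $x_t=x_0^{2^t}$. For fixed $t$, the ratio $x_t/x_0$ tends to $1$ as $x_0\uparrow1$. Hence no single estimate $|x_t|\le C\rho^t|x_0|$ with $\rho<1$ holds on the whole feasible set. Without a bound on $V_f$, the constants must be allowed to depend on the initial state, as they do in (7).

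## 5 Conclusion

We have proved the stability theorem of [6] from the shift argument and one comparison inequality, under the original terminal, convexity and Lipschitz conditions. Because the comparison holds for all periodic references, feasible or not, it yields the two Lyapunov bounds and the contraction together. The resulting decay rate is explicit, and its order $(cL)^{-2}$ cannot be improved in general.
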